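# The Minimax Prediction Risk of Partial Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the responses of a sparse partial Gaussian graphical model can be predicted from its covariates. With $p$ responses, a graph of degree $d$, $s\le p$ bounded direct effects and $n\ge d^2$ samples, the minimax excess prediction risk is $\min\{sd^2,d\sqrt{sp},sp\}/n$, up to one logarithmic factor. A sequence of convex programs attains this rate. The penalized likelihood estimator of Yuan and Zhang, tuned as in their theory, can miss it by a factor $\sqrt d$. For direct effects of size $R$ and fixed $d\ge3$, the risk grows like $R^\tau$, with an explicit exponent $\tau\in(0,2)$.

## 1 Introduction

Suppose we observe $n$ independent copies of a centered Gaussian vector $(Y;X)\in\mathbb R^p\times\mathbb R^q$ with covariance $\Sigma$ and precision matrix $\Omega$. The partial Gaussian graphical model (pGGM) of Yuan and Zhang (2012) takes the blocks $\Omega_{yy}$ and $\Omega_{yx}$ to be sparse and allows $\Omega_{xx}$ to be dense. One of its main uses is multivariate regression, since
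$$Y=\Gamma X+\varepsilon,\qquad \Gamma=-\Omega_{yy}^{-1}\Omega_{yx},\qquad \varepsilon\sim\mathcal N(0,\Omega_{yy}^{-1}),$$
with $\varepsilon$ independent of $X$. We call the nonzero entries of $\Omega_{yx}$ *direct effects*. They spread along the graph of $\Omega_{yy}$, so a nonzero column of $\Gamma$ is usually dense.

If the two blocks are estimated with errors $\Delta_{yy}$ and $\Delta_{yx}$, the plug-in estimate of $\Gamma$ satisfies
$$\hat\Gamma-\Gamma=-\hat\Omega_{yy}^{-1}(\Delta_{yx}+\Delta_{yy}\Gamma).\tag{1.1}$$
The Frobenius bound of Yuan and Zhang therefore gives prediction error $O(|S|\log(p+q)/n)$ when $n\gtrsim|S|\log(p+q)$. Here $S$ is the support of the two blocks, which can have size of order $pd$ for a graph of degree $d$. This bound charges for the whole graph, however few direct effects there are. We ask how much of that charge is necessary. For $s$ direct effects, the answers are as follows.

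- **Minimax rate:** Up to a logarithm, $pd$ can be replaced by $\min\{sd^2,d\sqrt{sp},sp\}$ and by nothing smaller.
- **Cost of the unknown graph:** If the graph is known, $sd$ suffices. Not knowing it can thus cost a factor $d$, where sparse problems usually lose a logarithm. Predicting the consequences of one known direct effect can require $d^2\log p$ samples.
- **Suboptimality of penalized likelihood:** The pGGM estimator can pay $\min\{sd^2,pd\}$, which is up to $\sqrt d$ times too much.
- **Strong effects:** The risk grows as a fractional power of the size of the direct effects, and we find the exponent exactly.

### 1.1 Related Work

The model was also proposed by Sohn and Kim (2012) and by Wytock and Kolter (2013), who obtained entrywise guarantees under an incoherence condition. Frot et al. (2015) added latent variables, and Okome Obiang et al. (2020) extended the analysis of Yuan and Zhang to structured penalties. These guarantees concern the two precision blocks. We know of no earlier determination of the minimax risk for $\Gamma$. Yin and Li (2011) and Chen et al. (2013) assume instead that $\Gamma$ itself is sparse, and then it can be estimated without learning the graph.

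Row-wise methods estimate a sparse precision matrix with squared error of order $d^2\log p/n$ in spectral norm and $pd\log p/n$ in Frobenius norm (Yuan, 2010; Cai et al., 2011; Ren et al., 2015). Inserting these rates into (1.1) leads to $\min\{sd^2,pd\}$. Our upper bound improves on this.

Our lower bounds combine many tests against sparse mixtures. That idea is due to Cai and Zhou (2012), and Cai et al. (2016) used it for the spectral norm of a precision matrix. Ren et al. (2015) also use a mixture over one hidden sparse row. What we add is a forest that carries each direct effect to the hidden edges, and a prior that shares the degree budget among the effects. The upper bound combines Richardson iteration with the slow-rate analysis of convex aggregation (Juditsky and Nemirovski, 2000). Section 5 uses the polynomial approximation argument of Demko et al. (1984).

### 1.2 Notation

- $\|A\|_2$, $\|A\|_F$, $|A|_1$, $|A|_\infty$: the spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms.
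- $A_{j\cdot}$ and $A^-$: the $j$th row and the off-diagonal part of $A$.
- $\Sigma^n$ and $\mathbb E_n$: the sample covariance and sample average on the data in use.
- $L=\log(nq)$ and $\delta=\sqrt{L/n}$.
- $c,C$: positive constants that may change from line to line. They depend only on $\kappa$ below and on other quantities declared fixed.

### 1.3 Outline

Section 2 sets up the problem. Section 3 states the results for bounded effects, and Section 4 describes the estimator. Section 5 treats strong effects, and Section 6 concludes. The proofs are in Appendix A.

## 2 Prediction under a Sparse Partial Precision Matrix

### 2.1 Model Class

Fix $\kappa>1$. Throughout, $p\ge6$, $1\le s\le p\le q$ and $2\le d\le p/2$. For $R\ge1$, let $\mathcal P(R)$ consist of the centered Gaussian laws such that:

1. the eigenvalues of $\Omega_{yy}$ and of $\Sigma_{xx}$ lie in $[1,\kappa]$;
2. each row of $\Omega_{yy}^-$ and each row of $\Omega_{yx}$ has at most $d$ nonzero entries;
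3. $\Omega_{yx}$ has at most $s$ nonzero entries, and $\|\Omega_{yx}\|_2\le R$.

Write $\|B\|_X^2=\mathbb E\|BX\|_2^2$, so that $\|B\|_F^2\le\|B\|_X^2\le\kappa\|B\|_F^2$. The minimax excess prediction risk is
$$\mathcal M(R)=\inf_{\hat\Gamma}\ \sup_{\mathcal P(R)}\ \mathbb E\,\|\hat\Gamma-\Gamma\|_X^2 .$$

### 2.2 The pGGM Estimator

The estimator of Yuan and Zhang minimizes the convex function
$$-\log\det\Omega_{yy}+\operatorname{tr}(\Sigma^n_{xx}\Omega_{yx}^\top\Omega_{yy}^{-1}\Omega_{yx})+\operatorname{tr}(\Sigma^n_{yy}\Omega_{yy})+2\operatorname{tr}(\Sigma^{n\top}_{yx}\Omega_{yx})+\lambda_n|\Omega_{yy}^-|_1+\rho_n|\Omega_{yx}|_1.\tag{2.1}$$
Their theorem requires $\lambda_n,\rho_n\ge2\gamma_n$, where $\gamma_n=\max\{|A_n|_\infty,|B_n|_\infty\}$ and, at the true parameters,
$$A_n=\Sigma^n_{yy}-\Sigma_{yy}-\Gamma(\Sigma^n_{xx}-\Sigma_{xx})\Gamma^\top,\qquad B_n=2(\Sigma^n_{yx}-\Gamma\Sigma^n_{xx}).$$

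## 3 Theoretical Analysis

In this section $R=1$. Define
$$\Psi=\min\{sd^2,\ d\sqrt{sp},\ sp\}=\begin{cases}sd^2,&p\ge sd^2,\\ d\sqrt{sp},&d^2/s\le p\le sd^2,\\ sp,&p\le d^2/s.\end{cases}$$

**Theorem 1.** *The following bounds hold, even if $\Omega_{yx}$ is known.*

*(i) $\mathcal M(1)\ge c\,\Psi/\max\{n,d^2\}$.*

*(ii) Fix $\epsilon>0$. If $d\ge p^\epsilon$ and $sd^2\le p^{1-\epsilon}$, then $\mathcal M(1)\ge c\,s\min\{1,d^2\log p/n\}$.*

*(iii) If $n\ge d^2\log p$, then $\mathcal M(1)\ge c\,sd\log(p/d)/n$.*

The middle rate has an informal explanation. A direct effect can spread over $m=p/s$ responses, moving each by about $m^{-1/2}$. Another response, joined to $\sqrt m$ of these by edges of weight $n^{-1/2}$, inherits a coefficient of order $n^{-1/2}$. Such a bundle of edges cannot be detected reliably. A budget of $pd$ edges pays for $pd/\sqrt m=d\sqrt{sp}$ bundles.

**Theorem 2.** *For every $n$, the polynomial-time estimator of Section 4 satisfies*
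$$\sup_{\mathcal P(1)}\mathbb E\|\hat\Gamma-\Gamma\|_X^2\le C\min\{s,\ \Psi L/n\}.$$

**Corollary 1.** *If $n\ge d^2$, then*
$$c\,\Psi/n\le\mathcal M(1)\le C\,\Psi L/n .$$
*Suppose also that $n\ge d^2\log p$ and $nq\le p^{1/\epsilon}$ for a fixed $\epsilon>0$. Then:*

- *$\mathcal M(1)\asymp sd^2\log p/n$ if $d\ge p^\epsilon$ and $sd^2\le p^{1-\epsilon}$;*
- *$\mathcal M(1)\asymp pd\log p/n$ if $s\ge\epsilon p$ and $d\le p^{1-\epsilon}$.*

*Proof.* Combine Theorem 2 with parts (i), (ii) and (iii) of Theorem 1, respectively. ∎

Thus the prediction bound implied by Yuan and Zhang is sharp in the last regime. In general $pd/\Psi\ge\sqrt{p/s}$, so with polynomially related dimensions it can be improved whenever $s=o(p)$.

The next result shows that the excess of $\Psi$ over $sd$ comes from not knowing where the edges are.

**Proposition 1.** *If the supports of $\Omega_{yy}$ and $\Omega_{yx}$ are known and $n\ge Cd^2L$, then risk $CsdL/n$ is attainable on $\mathcal P(1)$.*

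The pGGM estimator itself does not attain the minimax rate.

**Theorem 3.** *Let $d\le s$, $d^2\le p$ and $n\ge Cd^2L$. There is a law in $\mathcal P(1)$ under which the following holds with probability at least $1/2$. For all $\lambda_n,\rho_n\ge2\gamma_n$, every minimizer of (2.1) satisfies*
$$\|-\hat\Omega_{yy}^{-1}\hat\Omega_{yx}-\Gamma\|_X^2\ge c\min\{sd^2,pd\}\,\frac{\log p}{n}.$$

For example, take $p=sd$ with $s\ge d$, and ignore logarithms. The risk is at most $sd/n$ with a known graph, is $sd^{3/2}/n$ with an unknown graph, and is at least $sd^2/n$ for pGGM.

## 4 Numerical Algorithm

Put $x=\Psi L/(sn)$. If $x$ exceeds a small constant, return $0$. If not, and $\Psi=sp$, regress each response on $X$ by the Lasso with penalty $C\delta$. In the remaining case there are two steps.

**Step 1 (pilot).** On half of the sample, solve the row problems of Cai et al. (2011):
$$\tilde\theta_j\in\arg\min\{\|\theta\|_1:\ \|\Sigma^n\theta-e_j\|_\infty\le C\delta\},\qquad j=1,\dots,p.$$
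Stack these rows as $(\tilde\Omega_{yy},\tilde\Omega_{yx})$. Obtain $\bar\Omega_{yx}$ from $\tilde\Omega_{yx}$ by deleting entries of magnitude at most $C\sqrt d\,\delta$. Form the polytope
$$\mathcal K=\{A=A^\top:\ \max_j\|(A-\tilde\Omega_{yy})_{j\cdot}\|_1\le Cd\delta\}.$$

**Step 2 (refitting).** Let $T=\lceil\kappa\log(1/x)\rceil$ and $\Gamma_0=0$. For $t=0,\dots,T-1$, take $\lfloor n/(4(T-t)^2)\rfloor$ fresh observations and compute
$$\Gamma_{t+1}\in\arg\min_{B\in\mathcal G_t}\mathbb E_n\|Y-BX\|_2^2,\qquad \mathcal G_t=\{\Gamma_t-\kappa^{-1}(A\Gamma_t+\bar\Omega_{yx}):A\in\mathcal K\}.$$
These convex quadratic programs use fewer than $n/2$ observations in total. The estimate is $\Gamma_T$.

With $A=\Omega_{yy}$, the update is a Richardson step for the equation $\Omega_{yy}\Gamma=-\bar\Omega_{yx}$. Optimizing over $A$ regresses each response on the current *predictions* of the responses, as in two-stage least squares. This recovers the joint contribution of edges that are too weak to be found one at a time.

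Every estimator constructed in this paper returns $0$ if one of its steps is undefined. Its output is then projected onto the ball $\{\|B\|_F\le R\sqrt s\}$, which contains $\Gamma$.

## 5 Prediction with Strong Direct Effects

In sparse linear regression, the minimax prediction risk stays bounded as the coefficients grow. Here it does not, because a stronger effect travels further through the graph. For $d\ge3$ define
$$\vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\frac{2\log(d-1)}{\log(d-1)+2\log(1/\vartheta)}\in(0,2).$$

**Theorem 4.** *Fix $d\ge3$ and $\epsilon>0$. Suppose $p\ge C$, $sR^\tau\le p^{1-\epsilon}$ and $n\ge CR^\tau L$. Then*
$$c\,\frac{sR^\tau\log p}{n}\le\mathcal M(R)\le C\,\frac{sR^\tau L}{n},$$
*and the upper bound is attained in polynomial time.*

The two sides agree up to constants when $n$ and $q$ are polynomial in $p$. For instance, $d=3$ and $\kappa=9$ give the rate $sR^{2/3}\log p/n$.

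## 6 Conclusion

With bounded direct effects, the effective dimension of prediction in a partial Gaussian graphical model is $\min\{sd^2,d\sqrt{sp},sp\}$. It can be far smaller than the number of parameters and far larger than the dimension for a known graph.

Some questions remain open. We have not determined the exact logarithmic factor in all regimes, nor the rate for $n<d^2$ in general. Our estimator uses $s$, $d$ and $\kappa$. Theorem 3 covers every tuning allowed by Yuan and Zhang's theorem, but not smaller penalties.

## References

- Bickel, P., Ritov, Y., Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Cai, T., Liu, W., Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.
- Cai, T., Liu, W., Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.
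- Cai, T., Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40.
- Chen, M., Ren, Z., Zhao, H., Zhou, H. (2013). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. arXiv:1309.5923.
- Demko, S., Moss, W., Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- Frot, B., Jostins, L., McVean, G. (2015). Latent variable model selection for Gaussian conditional random fields. arXiv:1512.06412.
- Juditsky, A., Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* 28.
- Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Okome Obiang, E., Jézéquel, P., Proïa, F. (2020). A partial graphical model with a structural prior on the direct links between predictors and responses. arXiv:2003.11869.
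- Raskutti, G., Wainwright, M., Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.
- Ren, Z., Sun, T., Zhang, C.-H., Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.
- Sohn, K.-A., Kim, S. (2012). Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. *AISTATS*.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- Witten, D., Friedman, J., Simon, N. (2011). New insights and faster computations for the graphical lasso. *J. Comput. Graph. Statist.* 20.
- Wytock, M., Kolter, Z. (2013). Sparse Gaussian conditional random fields: algorithms, theory, and application to energy forecasting. *ICML*.
- Yin, J., Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Ann. Appl. Statist.* 5.
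- Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *JMLR* 11.
- Yuan, X.-T., Zhang, T. (2012). Partial Gaussian graphical model estimation. arXiv:1209.6419.

## A Technical Proofs

### A.1 Proof of Theorem 1

Put $\omega=(1+\kappa)/2$ and $N=\lfloor p/2\rfloor$. Take a rooted tree of height $h\ge0$ in which each vertex at depth $t-1$ has $\beta_t\le d-1$ children. It has $m=\beta_1\cdots\beta_h$ leaves. Place $r\le s$ disjoint copies on at most $p/2$ responses, and call $N$ of the other responses *receivers*.

The *base model* has parameters $\nu>0$ and $0<R_0\le R$:

- $\Omega_{yy}$ has diagonal $\omega$, and entry $-\nu/\sqrt{\beta_t}$ on each tree edge between depths $t-1$ and $t$;
- $\Omega_{yx}$ has entry $-R_0$ between the root of tree $k$ and covariate $k$, for $k\le r$;
- all other entries of these blocks vanish, and $\Sigma_{xx}=\omega I$.

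The weighted map from parents to children has norm at most $\nu$, so $\|\Omega_{yy}-\omega I\|_2\le2\nu$. On the normalized level indicators of a tree, $\Omega_{yy}$ acts as the tridiagonal matrix $J$ with diagonal $\omega$ and off-diagonal $-\nu$, indexed by $0,\dots,h$. Hence each leaf of tree $k$ depends only on covariate $k$, with coefficient
$$b=R_0\,m^{-1/2}(J^{-1})_{h0}.\tag{A.1}$$

**Lemma 1.** *There are constants $c_*,C_*$ with the following property. Let $\ell$ divide $m$, let $a>0$, and suppose that*

*(a) $\ell\le d$, $\ \ell b\le1$ and $dm\le N\ell$;*

*(b) $2\nu+ad\le(\kappa-1)/2$ and $a^2d^2(1+mb^2)\le c_*$;*

*(c) $C_*na^2+\ell\log\big(1+\frac\ell m(e^{8na^2}-1)\big)\le\log\frac{eN\ell}{dm}$.*

*Then $\mathcal M(R)\ge c\,r\,d\,\ell\,mb^2a^2$.*

*Proof.* **The models.** Split the leaves of each tree into $\ell$ groups of equal size. A *bundle* $(j,k,U)$ consists of a receiver $j$, a tree $k$, and a set $U$ containing one leaf from each group of that tree. A set $\sigma$ of bundles is *admissible* if:

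- each pair $(j,k)$ occurs at most once;
- each leaf occurs at most $d-1$ times;
- each receiver occurs at most $\lfloor d/\ell\rfloor$ times.

Let $K_\emptyset$ be the joint precision matrix of the base model. Form $K_\sigma$ by placing $-a$ symmetrically between $j$ and each element of $U$, for every bundle in $\sigma$. All degrees remain at most $d$, and the perturbation has spectral norm at most $ad$. By (b), the spectrum of $\Omega_{yy}$ stays in $[1,\kappa]$.

In the base model each receiver is independent of all other variables and has variance at most $1$. The covariance of the leaves is block diagonal over the trees, with blocks bounded above by
$$\Lambda=I+\kappa b^2\mathbf 1\mathbf 1^\top .$$
Consequently
$$(1-\zeta)K_\emptyset\preceq K_\sigma\preceq(1+\zeta)K_\emptyset,\qquad \zeta=ad\sqrt{1+\kappa mb^2}.\tag{A.2}$$
For small $c_*$ we have $\zeta\le(\kappa-1)/(2\kappa)<1/2$. The spectrum of $\Sigma_{xx}$ then stays in $[1,\kappa]$, so every $K_\sigma$ defines a law in $\mathcal P(R)$.

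**Separation.** Write $\Omega_{yy}=\omega I-P$, with $P$ entrywise nonnegative. The series $\Gamma=\sum_{t\ge0}\omega^{-t-1}P^t(-\Omega_{yx})$ shows that adding a bundle decreases no entry of $\Gamma$. A receiver $j$ satisfies $\omega\Gamma_{jk}=\sum_iP_{ji}\Gamma_{ik}$. Adding $(j,k,U)$ therefore increases $\Gamma_{jk}$ by at least
$$g=\ell ab/\omega .$$

**The prior.** Let $z=dm/(64N\ell)\le1/64$. Give each bundle weight $z/(m/\ell)^\ell$, so that the bundles of one pair $(j,k)$ have total weight $z$. Draw an admissible $\sigma$ with probability proportional to the product of its weights. Admissibility is preserved under deletion. Hence the probability that $\sigma$ contains a given set of bundles is at most the product of their weights.

The bundles through a leaf have total weight $d/64$. That leaf is therefore full with probability at most
$$\frac{(d/64)^{d-1}}{(d-1)!}\le(e/32)^{d-1}.$$
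Since $rm\le N$, the bundles through a receiver have total weight $zr\le d/(64\ell)$. By Markov's inequality that receiver is full with probability at most $1/32$.

Fix $(j,k)$, and let $\sigma'$ be $\sigma$ with its bundle at $(j,k)$, if any, removed. Call $U$ *free* if $\sigma'\cup\{(j,k,U)\}$ is admissible. The expected fraction of sets that are not free is at most $d(e/32)^{d-1}+1/32\le1/4$. So with probability at least $1/2$, at least half of the sets are free.

Condition on such a $\sigma'$. With probability at least $1/2$ we have $\sigma=\sigma'$. With probability at least $z/4$ a uniformly chosen free bundle is added. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the sample in these two cases.

**Testing.** Let $V$ collect all variables except $Y_j$. Let $M$ be the inverse of the principal block of $K_{\sigma'}$ on $V$, and let $-w$ be the column of $K_{\sigma'}$ joining $V$ to $Y_j$. Put $u=a\mathbf 1_U$ if a bundle is added, and $u=0$ otherwise. Then
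$$V\mid Y_j\sim\mathcal N\big(M(w+u)Y_j,\ M\big),\qquad \operatorname{Var}(Y_j)^{-1}=\omega-(w+u)^\top M(w+u).$$
By (A.2), $M$ is at most twice the base covariance of $V$, and $\operatorname{Var}(Y_j)\le2$. The vector $w+u$ consists of at most $d/\ell$ bundles in different trees. Using $\ell b\le1$ gives
$$(w+u)^\top M(w+u)\le2(d/\ell)\,a^2(\ell+\kappa)\le Ca^2d .$$

Define $\bar{\mathbb P}$ like $\mathbb P_1$, but give $Y_j$ its variance under $\mathbb P_0$ in every mixture component. Joint convexity of the Kullback–Leibler divergence and (b) give
$$\mathrm{KL}(\mathbb P_1\|\bar{\mathbb P})\le Cn(a^2d)^2\le Cna^2.\tag{A.3}$$
Let $Q$ be the sum of squares of the $n$ observations of $Y_j$ under $\mathbb P_0$. The formula for Gaussian shifts gives
$$\int\frac{(d\bar{\mathbb P})^2}{d\mathbb P_0}=\mathbb E\exp(Q\,u^\top Mu'),$$
where $u,u'$ come from independent uniform free sets $U,U'$. Dropping the restriction to free sets costs at most a factor $4$.

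For independent, identically distributed $u,u'$ and $0\preceq M_1\preceq M_2$, we have $\mathbb Ee^{u^\top M_1u'}\le\mathbb Ee^{u^\top M_2u'}$. Indeed,
$$\mathbb E(u^\top M_1u')^t=\langle\mathbb Eu^{\otimes t},M_1^{\otimes t}\,\mathbb Eu^{\otimes t}\rangle\quad\text{and}\quad M_1^{\otimes t}\preceq M_2^{\otimes t}.$$
We may thus replace the block of $M$ on the leaves of tree $k$ by $2\Lambda$.

Now $u^\top\Lambda u'\le a^2(|U\cap U'|+\kappa)$, and $|U\cap U'|$ is binomial with parameters $\ell$ and $\ell/m$. Also $Q$ is stochastically at most $2\chi^2_n$, and $\mathbb Ee^{y\chi_n^2}\le e^{2ny}$ for $0\le y\le1/4$. For small $c_*$ we obtain
$$\int\frac{(d\bar{\mathbb P})^2}{d\mathbb P_0}\le4e^{8\kappa na^2}\Big(1+\frac\ell m(e^{8na^2}-1)\Big)^\ell.\tag{A.4}$$

Let $E$ be any event with $\mathbb P_1(E)\ge1/2$. By (A.3) and data processing, $\bar{\mathbb P}(E)\ge\frac14e^{-Cna^2}$. Cauchy–Schwarz, (A.4) and (c) then give $\mathbb P_0(E)\ge z/e$, provided $C_*$ is large enough.

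**Summation.** Let $E$ be the event that $\hat\Gamma_{jk}$ exceeds the value of $\Gamma_{jk}$ under $\sigma'$ by at least $g/2$. Either $\mathbb P_1(E^c)\ge1/2$ or $\mathbb P_0(E)\ge z/e$. In both cases the conditional probability of an error of at least $g/2$ is at least $z/8$. Summing over the $Nr$ pairs, the Bayes risk is at least $Nrzg^2/64=c\,rd\ell mb^2a^2$. ∎

*Proof of Theorem 1.* Take $R_0=1$, $\nu=(\kappa-1)/8$ and $h\le3$. Since $\nu^h/\omega^{h+1}\le(J^{-1})_{h0}\le1$, we have $c\le mb^2\le1$. Each choice below has $\ell^2\le m$ and $ad$ at most a small constant. Thus $\ell b\le1$, condition (b) holds, and Lemma 1 gives the bound $c\,rd\ell a^2$. All models in its prior share the same $\Omega_{yx}$.

(i) Let $r=\min\{s,\lfloor p/6\rfloor\}$, $h=2$, and
$$\beta_1=\beta_2=\ell=\big\lfloor\min\{d-1,\ \sqrt{p/(6r)},\ N/d\}\big\rfloor\ge1 .$$
The forest has at most $3r\ell^2\le p/2$ vertices, and (a) holds. Take $a^2=c/\max\{n,d^2\}$. Since $m=\ell^2$, the left side of (c) is at most $C_*c+e^{8c}-1\le1$, and the right side is at least $1$. Finally, $rd\ell\asymp\Psi$.

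(ii) For bounded $p$ this follows from (i), so let $p$ be large. Take $r=s$, $h=3$, $\beta_1=\beta_2=\ell=d-1$ and $\beta_3=\lfloor p^{\epsilon/2}\rfloor$. The forest has at most $4p^{1-\epsilon/2}\le p/2$ vertices, and $N\ell/(dm)\ge p^{\epsilon/2}/3$. Take $a^2=c\min\{\log p/n,d^{-2}\}$. The left side of (c) is at most $C_*c\log p+p^{8c}/\beta_3$, so (c) holds for small $c$.

(iii) Take $r=\min\{s,N\}$, $h=0$, $m=\ell=1$ and $a^2=c\log(p/d)/n$. Condition (c) reads $(C_*+8)na^2\le\log(eN/d)$, which holds for small $c$. ∎

### A.2 Proof of Theorem 2

"With high probability" (w.h.p.) means with probability at least $1-(nq)^{-A}$. The constant $A$ can be made as large as needed by adjusting the other constants, so polynomially many such events may be intersected. After projection, the loss is at most $4\kappa sR^2$. In all our upper bounds $R$ is at most polynomial in $n$. It therefore suffices to prove each of them w.h.p.

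We use two standard facts. They hold w.h.p. on a batch of $n'\ge CL$ observations, with $\mu=\sqrt{L/n'}$.

**(F1)** For centered jointly Gaussian $U,V$,
$$|(\mathbb E_n-\mathbb E)UV|\le C\mu\operatorname{sd}(U)\operatorname{sd}(V).$$
This follows by polarization from the $\chi^2$ bounds of Laurent and Massart (2000).

**(F2)** Let $F$ be a centered Gaussian vector of dimension at most $2q$, with coordinate variances at most $C$. Then, simultaneously for all $v$,
$$\mathbb E(v^\top F)^2\le C\,\mathbb E_n(v^\top F)^2+C\mu^2\|v\|_1^2 .$$
This follows from Theorem 1 of Raskutti et al. (2010), which allows a singular covariance.

The next lemma is a random-design form of the usual Lasso oracle inequality (Bickel et al., 2009).

**Lemma 2.** *Let $V=w^\top X+\xi$, where $\xi$ is independent centered Gaussian noise of variance at most $C$. Suppose $w_0$ has $k$ nonzero entries, $(k+1)\delta^2\le c$ and $\|w-w_0\|_2\le1$. The Lasso with penalty $\lambda=C\delta$ on at least $n/3$ observations satisfies, w.h.p.,*
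$$\|\hat w-w\|_2^2\le C(\|w-w_0\|_2^2+k\delta^2).$$

*Proof.* Write $v=\hat w-w_0$ and $\|y\|_n^2=\mathbb E_n(y^\top X)^2$. By (F1), $\|\mathbb E_n\xi X\|_\infty\le\lambda/2$ and $\|w-w_0\|_n^2\le2\kappa\|w-w_0\|_2^2$. Comparing the objective at $\hat w$ and $w_0$ gives
$$\|\hat w-w\|_n^2+\lambda\|v\|_1\le Q:=2\kappa\|w-w_0\|_2^2+4\lambda\sqrt k\,\|v\|_2 .$$
Thus $\|v\|_n^2\le4Q$, and (F2) gives $\|v\|_2^2\le C(Q+Q^2)$. By the hypotheses, the right side is at most $C\|w-w_0\|_2^2+Ck\delta^2+\frac12\|v\|_2^2$. ∎

*Proof of Theorem 2.* If $x>c$, the zero estimator has loss at most $\kappa s$, which suffices. Assume $x\le c$.

If $\Psi=sp$, then $s\delta^2\le x$. The matrix $\Gamma$ has at most $s$ nonzero columns, so Lemma 2 with $w_0=w$ gives total loss $Cps\delta^2$.

In the remaining case,
$$x=\delta^2\min\{d^2,\ d\sqrt{p/s}\}\ge d\delta^2 .$$
For small $c$, the quantity $T^2x$ is small. Since $n/L\ge1/x$, every batch has at least $CL$ observations.

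**The pilot.** Since $\|\Gamma\|_2\le1$, the spectrum of $\Sigma$ lies in $[1/(4\kappa),4\kappa]$. Row $j$ of $(\Omega_{yy},\Omega_{yx})$, written as a column $\theta_j$, has at most $2d+1$ nonzero entries. It satisfies $\Sigma\theta_j=e_j$ and $\theta_j^\top\Sigma\theta_j\le\kappa$, so by (F1) it is feasible in Step 1. Hence $v=\tilde\theta_j-\theta_j$ satisfies
$$\|v\|_1\le2\sqrt{2d+1}\,\|v\|_2,\qquad v^\top\Sigma^nv\le C\delta\|v\|_1 .$$
By (F2) and $d\delta^2\le c$, we get $\|v\|_2\le C\sqrt d\,\delta$ and $\|v\|_1\le Cd\delta$.

Thus $\Omega_{yy}\in\mathcal K$. Thresholding removes all false entries of $\tilde\Omega_{yx}$ and leaves an error of at most $C\sqrt d\,\delta$ on each true one. Therefore
$$\|\bar\Omega_{yx}-\Omega_{yx}\|_X^2\le Csd\delta^2\le Csx .$$

**Approximation.** Let $\mathcal E_t=\|\Gamma_t-\Gamma\|_X$. Assume inductively that $\mathcal E_t\le\sqrt{\kappa s}$, which holds at $t=0$. Condition on all data used before step $t$.

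Let $\Gamma^\circ$ be the point of the compact convex set $\mathcal G_t$ nearest to $\Gamma$ in $\|\cdot\|_X$. The point of $\mathcal G_t$ with $A=\Omega_{yy}$ differs from $\Gamma$ by
$$(I-\Omega_{yy}/\kappa)(\Gamma_t-\Gamma)-(\bar\Omega_{yx}-\Omega_{yx})/\kappa .$$
Hence
$$\|\Gamma^\circ-\Gamma\|_X\le(1-1/\kappa)\mathcal E_t+C\sqrt{sx}.\tag{A.5}$$

**Estimation.** Put $G=\Gamma_{t+1}-\Gamma^\circ$. Then $G=D\Gamma_t$ for a symmetric $D$ with absolute row sums at most $Cd\delta$. Write $(\Gamma_tX)_i=g_iF_i$, where $g_i$ is its standard deviation, and take $F_i=0$ if $g_i=0$. Let $\alpha_j=\sum_i|D_{ji}|g_i$. The symmetric matrix $(|D_{ji}|)$ has spectral norm at most $Cd\delta$, so
$$\|G\|_X\le\|\alpha\|_2\le Cd\delta\,\|\Gamma_t\|_X\le Cd\delta\sqrt s.\tag{A.6}$$

Let $\xi=Y-\Gamma^\circ X$. Optimality of $\Gamma^\circ$ gives $\mathbb E\langle\xi,GX\rangle\le0$. Optimality of $\Gamma_{t+1}$ gives $\mathbb E_n\langle\xi-GX,GX\rangle\ge0$. Neither $\xi$ nor $F$ is defined using the current batch, so (F1) applies to the $p^2$ products $\xi_jF_i$. It yields
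$$\mathbb E_n\|GX\|_2^2\le\sum_{j,i}D_{ji}g_i\,(\mathbb E_n-\mathbb E)\xi_jF_i\le C\mu\sum_j\operatorname{sd}(\xi_j)\,\alpha_j\le C\mu\sqrt p\,\|\alpha\|_2 .$$
The last step uses $\sum_j\operatorname{Var}(\xi_j)\le p+\|\Gamma^\circ-\Gamma\|_X^2\le Cp$.

Apply (F2) to $F$, once for each row of $G$, and sum:
$$\|G\|_X^2\le C\mu\sqrt p\,\|\alpha\|_2+C\mu^2\|\alpha\|_2^2 .$$
Here $\mu\le C(T-t)\delta$, and $\mu\|\alpha\|_2\le CTx\sqrt s\le C\sqrt p$. Therefore $\|G\|_X^2\le C(T-t)\delta^2d\sqrt{sp}$. Together with (A.6), this gives $\|G\|_X^2\le C(T-t)sx$.

**Recursion.** Adding (A.5),
$$\mathcal E_{t+1}\le(1-1/\kappa)\mathcal E_t+C\sqrt{(T-t)sx}.$$
Since $Tx$ is small, the induction hypothesis is preserved. Finally,
$$\mathcal E_T\le x\sqrt{\kappa s}+C\sqrt{sx}\sum_{k\ge1}\sqrt k\,(1-1/\kappa)^{k-1}\le C\sqrt{sx},$$
and $sx=\Psi L/n$. ∎

### A.3 Proof of Proposition 1

Let $H$ be the support of $\theta_j$. Estimate $\theta_j$ on $H$ by $(\Sigma^n_{HH})^{-1}e_j$. The error is $(\Sigma^n_{HH})^{-1}y$, where $y=(\Sigma-\Sigma^n)_{HH}\theta_j$.

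W.h.p., $\|\Sigma^n_{HH}-\Sigma_{HH}\|_2\le C\sqrt d\,\delta$ (Vershynin, 2012). By (F1), $\|y\|_2\le C\sqrt d\,\delta$, and $|v^\top\Sigma_{HH}^{-1}y|\le C\delta\|v\|_2$ for each fixed $v$. So for each fixed $v\in\mathbb R^{p+q}$, w.h.p.,
$$|v^\top(\hat\theta_j-\theta_j)|\le C(\delta+d\delta^2)\|v_H\|_2\le C\delta\|v_H\|_2 .$$

Taking coordinate vectors gives $\|\Delta_{yy}\|_2\le Cd\delta\le1/2$ and $\|\Delta_{yx}\|_F^2\le Cs\delta^2$. Now take the columns of $\Gamma$, padded with zeros. Each response lies in at most $d+1$ of the supports, so
$$\|\Delta_{yy}\Gamma\|_F^2\le C\delta^2(d+1)\|\Gamma\|_F^2\le Csd\delta^2 .$$
Identity (1.1), which does not require $\hat\Omega_{yy}$ to be symmetric, completes the proof. ∎

### A.4 Proof of Theorem 3

We first give an analogue for (2.1) of the graphical lasso screening rule of Witten et al. (2011).

**Lemma 3.** *Suppose $|(\Sigma^n_{yy})_{ji}|<\lambda_n$ for all $i\ne j$, and $2|(\Sigma^n_{yx})_{jl}|<\rho_n$ for all $l$. Then row $j$ of $\hat\Omega_{yy}^{-1}\hat\Omega_{yx}$ vanishes for every minimizer of (2.1).*

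*Proof.* The sum of the first two terms of (2.1) is convex. It is unchanged if we negate row and column $j$ of $\Omega_{yy}^-$ together with row $j$ of $\Omega_{yx}$. Setting these entries to zero is the midpoint of the two choices, so it does not increase that sum. By the hypothesis, it strictly decreases the sum of the remaining terms unless the entries were already zero. ∎

*Proof of Theorem 3.* Let $k$ be the largest power of two not exceeding $d/2$. Let $H$ be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$, and let $u=k^{-1/2}\mathbf 1\in\mathbb R^k$. Put $\omega=(1+\kappa)/2$, $\nu=(\kappa-1)/8$ and $a=c_0\sqrt{\log p/n}$, with $c_0$ small.

**The model.** A *block* has four layers of responses, numbered $0$ to $3$, of sizes $k,k^2,k^2,k^2$. The diagonal of $\Omega_{yy}$ is $\omega$. Its submatrices between consecutive layers are
$$\Omega_{10}=-\nu\,I\otimes u,\qquad \Omega_{21}=-\nu\,H\otimes I,\qquad \Omega_{32}=-ak\,I\otimes uu^\top,$$
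together with their transposes. Each response in layer $0$ has its own covariate, with direct effect $-1$.

Use $\lfloor\min\{s/k,p/(4k^2)\}\rfloor\ge1$ blocks, leave the other responses isolated, and set $\Sigma_{xx}=I$. Degrees are at most $2k\le d$, and $\|\Omega_{yy}-\omega I\|_2\le2\nu+ak\le(\kappa-1)/2$. The law is therefore in $\mathcal P(1)$.

**Population covariances.** Define isometries from $\mathbb R^k$ into the four layers by
$$V_0=I,\qquad V_1=I\otimes u,\qquad V_2=V_3=H\otimes u .$$
Their ranges span an invariant subspace on which $\Omega_{yy}$ acts as $J\otimes I$. Here $J$ is tridiagonal, with diagonal $\omega$ and off-diagonal $(-\nu,-\nu,-ak)$. On the orthogonal complement of the range of $V_3$ in layer $3$, $\Omega_{yy}$ acts as $\omega I$.

Consequently, layer $t$ of $\Gamma$ is $(J^{-1})_{t0}V_t$, and
$$(\Omega_{yy}^{-1}-\omega^{-1}I)_{3t}=(J^{-1}-\omega^{-1}I)_{3t}\,V_3V_t^\top\qquad(0\le t\le3).$$
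Comparison with the case $a=0$ gives $|(J^{-1}-\omega^{-1}I)_{3t}|\le ak$. Moreover $|V_3V_t^\top|_\infty\le1/k$ for every $t$.

Recall that $\Sigma_{yy}=\Omega_{yy}^{-1}+\Gamma\Gamma^\top$ and $\Sigma_{yx}=\Gamma$. A response $j$ in layer $3$ thus has covariance at most $2a$ in magnitude with every other variable, and $\|\Gamma_{j\cdot}\|_2\le a\sqrt k$.

On the other hand, $(J^{-1})_{30}\ge\nu^2ak/\omega^4$. Layer $3$ of each block contributes at least $ca^2k^3$ to $\|\Gamma\|_F^2$. Summing over the blocks,
$$\sum_{j\text{ in layer }3}\|\Gamma_{j\cdot}\|_2^2\ge c\,a^2\min\{sd^2,pd\}.\tag{A.7}$$

**Screening.** Let $j$ be in layer $3$. By (F1), the entries in row $j$ of $\Gamma(\Sigma^n_{xx}-I)$ and of $\Gamma(\Sigma^n_{xx}-I)\Gamma^\top$ are w.h.p. at most $C\delta a\sqrt k\le Ca$ in magnitude. The definitions of $A_n$ and $B_n$ then give
$$|(\Sigma^n_{yy})_{ji}|\le\gamma_n+Ca\quad(i\ne j),\qquad 2|(\Sigma^n_{yx})_{jl}|\le\gamma_n+Ca .$$

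It remains to bound $\gamma_n$ from below. We have $B_n=2\mathbb E_n\varepsilon X^\top$, and $\mathbb E_nX_1^2\ge1/2$ w.h.p. Given such covariates, the first column of $B_n$ is centered Gaussian with covariance at least $2I/(\kappa n)$. It is thus a vector of $p$ independent $\mathcal N(0,2/(\kappa n))$ variables plus an independent vector. Hence $\gamma_n\ge c_1\sqrt{\log p/n}$ with conditional probability at least $3/4$, where $c_1$ does not depend on $c_0$.

For small $c_0$, these events give $\gamma_n+Ca<2\gamma_n$. By Lemma 3, the estimated coefficients of all responses in layer $3$ vanish. The claim follows from (A.7). ∎

### A.5 Proof of Theorem 4

Let $\beta=d-1$, and let $h\ge0$ be the largest integer with $(\sqrt\beta/\vartheta)^h\le R$. By the definition of $\tau$,
$$\beta^h\le R^\tau<\beta^{h+1},\qquad R^2\vartheta^{2h}\le CR^\tau.\tag{A.8}$$

**Lower bound.** Use Lemma 1 with $r=s$ trees of height $h$ and constant branching $\beta$, so that $m=\beta^h$. Take
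$$\ell=1,\qquad a^2=c\log p/n,\qquad \nu=(\kappa-1)/4-ad/2 .$$
The assumption on $n$ makes $a^2m$ at most a small constant. In particular $ah\le C$.

Let $y_\pm=(\omega\pm\sqrt{\omega^2-4\nu^2})/2$. Then $\det J=(y_+^{h+2}-y_-^{h+2})/(y_+-y_-)$, and
$$(J^{-1})_{h0}=\frac{\nu^h}{\det J}\ge c\,(\nu/y_+)^h .$$
The ratio $\nu/y_+$ is smooth in $a$ and equals $\vartheta$ at $a=0$. So $(J^{-1})_{h0}\ge c\,\vartheta^h(1-Ca)^h\ge c\,\vartheta^h$. By (A.1) and the choice of $h$, some $R_0\le R$ gives $c\le b\le1$.

For large $p$, the forest has at most $2sm\le p/2$ vertices, and $N/(dm)\ge p^\epsilon/(3d)$. Conditions (a) and (b) hold. The left side of (c) is at most $(C_*+8)na^2$, so (c) holds as well. Lemma 1 gives
$$\mathcal M(R)\ge c\,sma^2\ge c\,sR^\tau\log p/n .$$

**Upper bound.** We first estimate $\Omega_{yy}$ with an error that does not depend on $R$. On half of the sample, let $\tilde\theta_j$ minimize $\frac12\theta^\top\Sigma^n\theta-e_j^\top\theta$ over vectors with at most $2d+1$ nonzero entries. This takes polynomial time because $d$ is fixed.

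Apply (F1) to the whitened variables of every index set of size at most $4d+2$. W.h.p., all $v,v'$ supported on a common such set satisfy
$$|v^\top(\Sigma^n-\Sigma)v'|\le C\delta\,(v^\top\Sigma v)^{1/2}(v'^\top\Sigma v')^{1/2}.$$
For $v=\tilde\theta_j-\theta_j$, optimality gives $\frac12v^\top\Sigma^nv\le-v^\top(\Sigma^n-\Sigma)\theta_j$. Since $\theta_j^\top\Sigma\theta_j\le\kappa$, it follows that $v^\top\Sigma v\le C\delta^2$. Conditioning on $X$ shows that
$$v^\top\Sigma v\ge v_y^\top\Omega_{yy}^{-1}v_y\ge\|v_y\|_2^2/\kappa .$$
The response part of each row is therefore estimated within $C\delta$.

Threshold these parts at that level to obtain $\hat\Omega_{yy}=\Omega_{yy}+D$. The matrix $D$ vanishes outside the support of $\Omega_{yy}$, and $\|D\|_2\le C\delta\le1/2$.

On the other half of the sample, regress each coordinate of $\hat\Omega_{yy}Y$ on $X$ by the Lasso. The noise variances are bounded, and the true coefficient matrix is
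$$W=\hat\Omega_{yy}\Gamma=-(I+D\Omega_{yy}^{-1})\,\Omega_{yx}.$$
Chebyshev approximation provides a polynomial $f$ of degree at most $h$ with $|1-yf(y)|\le2\vartheta^h$ on $[1,\kappa]$. Put $W_0=-(I+Df(\Omega_{yy}))\,\Omega_{yx}$.

The matrix $I+Df(\Omega_{yy})$ joins only vertices at graph distance at most $h+1$. Hence $W_0$ has at most $CR^\tau$ nonzero entries in each row and $CsR^\tau$ in total. By (A.8),
$$\|W-W_0\|_2^2\le C\delta^2R^\tau\le1,\qquad \|W-W_0\|_F^2\le C\delta^2sR^\tau .$$
Applying Lemma 2 to each row and summing gives $\|\hat W-W\|_F^2\le CsR^\tau\delta^2$. The estimator $\hat\Gamma=\hat\Omega_{yy}^{-1}\hat W$ satisfies $\|\hat\Gamma-\Gamma\|_F\le2\|\hat W-W\|_F$, which proves the upper bound. ∎
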